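# Degree-sequence anonymization in linear time: a short proof

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A social network that is published without names can still give its members away. Someone who knows how many contacts a person has can recognize that person whenever this number is rare. One defense is to change the degrees until each value is shared by at least $k$ nodes [8]. Its first step is to find the nearest sequence of integers with this property.

Clarkson, Liu and Terzi [2] solve this step in $O(nk)$ time for $n$ nodes. Their main result, Theorem 2 of [2], lowers the time to $O(n)$ when degrees may only increase, or only decrease. Its proof has three ingredients:

- Groups are limited to $2k-1$ nodes, so the candidates in a dynamic program lie in a moving window.
- A lemma predicts when one candidate will overtake another.
- Candidates leave a list in three different ways, one of which uses a schedule of future deletions that may be cancelled.

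This paper asks: *how little is needed to obtain linear time?* None of the three ingredients is needed in that form. Each candidate improves a suffix of the dynamic-programming table, so it is enough to store the table as a list of intervals. This proves the main result of [2] in full (Theorem 2). With two tables, it also gives $O(n)$ time when degrees may move in both directions (Theorem 1). Both theorems take the degree sequence as input, assume $1\le k\le n$, and charge unit time for arithmetic on $O(\log n)$-bit integers. As in [2], the output sequence need not be realizable by a graph.

The proofs are self-contained and simpler than the linear-time proofs in [2] and [10]. We claim less in comparison with folklore. Our proof of Theorem 2 is a form of the *convex hull trick*, and any gain over that trick is one of presentation. The step that we have not seen elsewhere is the splitting of the group-size constraint in Section 6, which removes matrix searching from the proof of Theorem 1.

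## 2 Related work

Liu and Terzi [8] introduced degree anonymity and the dynamic program over groups of consecutive degrees. Recursion (5) below is theirs, up to a shift by prefix sums.

Stamm and Schaub [10] obtain linear time for univariate microaggregation on sorted data. Their cost functions include those considered here, so the bound in Theorem 1 is already known. They establish a quadrangle inequality and add penalties for forbidden group sizes in a way that preserves total monotonicity. They then apply the SMAWK matrix-searching algorithm [1], either directly or through [4, 12]. Our proofs use none of these steps.

Hirschberg and Larmore [5] showed that a double-ended queue solves concave least-weight subsequence problems in linear time when crossings of candidates can be handled in constant time. Galil and Giancarlo [3] store the best candidates as a list of intervals. Lemma 2 is this idea, specialized to lines.

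In programming contests the case of lines is called the convex hull trick [9]. As we recall it, this trick is the standard solution of the problem *K-Anonymous Sequence* [7], which is the decrease-only case. It is usually justified by a test on three lines and a convexity invariant. The interval form needs neither, because it maintains the table itself.

Splitting each cluster at its center, so that two such recursions alternate, is known for placing facilities on a line [11]. That problem has no lower bound on cluster sizes. We observe that such a bound can be split as well.

## 3 Problem definition

Let $\mathbf d$ be the degree sequence of a simple graph on $n$ nodes, and let $1\le k\le n$. After a counting sort, which takes $O(n)$ time, we have
$$n-1\ge \mathbf d(1)\ge\dots\ge \mathbf d(n)\ge 0 .$$
We write $(s,u]$ for $\{s+1,\dots,u\}$, and we precompute the sums $P(u):=\sum_{j=1}^{u}\mathbf d(j)$. The minimum of an empty set is $\infty$. Arithmetic on $O(\log n)$-bit integers, including division, takes unit time. Every finite number that our algorithms compute has absolute value $O(n^2)$.

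**Definition 1** *An integer vector is* $k$-anonymous *if each of its entries equals at least $k-1$ of the others.*

**Problem 1** (Degree Anonymization) *Given $\mathbf d$ and $k$, find a $k$-anonymous vector $\widehat{\mathbf d}$ of least cost $\sum_{i=1}^n|\widehat{\mathbf d}(i)-\mathbf d(i)|$.*

### 3.1 Restriction to edge additions

When edges may only be added, we also require $\widehat{\mathbf d}\ge\mathbf d$ in every coordinate. When they may only be deleted, we require $\widehat{\mathbf d}\le\mathbf d$. Replacing each entry $z$ of both vectors by $n-1-z$ and reversing their order exchanges these requirements, while preserving cost and anonymity. It therefore suffices to treat additions.

## 4 Overview of the Approach

The proofs have two steps:

1. We show that a table can be lowered by lines of nonincreasing slope, and read from left to right, in constant amortized time.
2. We express the dynamic programs through these two operations.

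The dynamic programs rest on a standard exchange argument.

**Lemma 1** *Problem 1 has a nonincreasing optimal solution, both with and without the requirement $\widehat{\mathbf d}\ge\mathbf d$.*

*Proof.* Suppose that an optimal solution has $\widehat{\mathbf d}(i)<\widehat{\mathbf d}(i+1)$, and swap these entries. Anonymity is unaffected. The cost does not grow, because $|z-\mathbf d(i)|-|z-\mathbf d(i+1)|$ is nonincreasing in $z$. If $\widehat{\mathbf d}\ge\mathbf d$ held, then both entries are at least $\mathbf d(i)$, so it still holds. Finitely many such swaps sort the vector. $\square$

Thus it suffices to partition $(0,n]$ into *groups*, which are intervals of at least $k$ indices, and to give each group one value. Every vector of this form is $k$-anonymous.

The proof of Theorem 2 consists of Lemma 1, Lemma 2 and Section 6.1, and can be read on its own.

## 5 Table Maintenance

A *table* $T$ has cells $0,\dots,n$, all initially $\infty$. A *line* is a function $f(x)=ax+b$ with $O(\log n)$-bit integer coefficients. There are two operations:

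- `Lower`$(f)$ replaces $T(x)$ by $\min\{T(x),f(x)\}$ in every cell $x$.
- `Read`$(x)$ returns $T(x)$ and, if this value is finite, identifies an inserted line that attains it.

**Lemma 2** *Suppose that the lines passed to* `Lower` *have nonincreasing slopes, and that the cells passed to* `Read` *are nondecreasing. Then any $N$ operations can be performed, each as it arrives, in $O(N)$ total time.*

*Proof.* Until the first `Lower`, every `Read` returns $\infty$. From then on we store a suffix of the table that contains every cell that can still be read. We store it as a doubly linked list of *runs*. A run is a nonempty interval of cells, given by its endpoints and labelled by an inserted line that equals $T$ on it. The first `Lower` creates one run covering the whole table.

To perform `Read`$(x)$, delete from the left the runs that end before $x$. Then evaluate the label of the first run at $x$.

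Now consider a later `Lower`$(f)$. For every earlier line $g$, the function $g-f$ is nondecreasing. Hence so is their minimum, $T-f$. Therefore *the cells where $f<T$ form a suffix*.

Delete the last run as long as there is one and $f<T$ at its first cell. If a run remains, shorten the last one by removing the cells where $f$ is below its label. This requires solving one linear inequality. We have now removed exactly the stored cells where $f<T$. If there are any, append them as one run labelled $f$.

Each operation creates at most one run and takes constant time apart from deletions. Each run is deleted at most once, so the total time is $O(N)$. $\square$

## 6 Degree Anonymization

We first allow degrees to move in both directions. Put $p:=\lceil k/2\rceil$ and $q:=\lfloor k/2\rfloor$.

**Definition 2** *A* pivot *of the interval $(s,u]$ is an index $m$ with $s+p\le m\le u-q$.*

An interval with a pivot has at least $p+q=k$ indices, so it is a group. Conversely, the middle index $m=s+\lceil (u-s)/2\rceil$ of a group is a pivot.

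The degree at the middle index is a best common value for the group. This is the usual property of the median [6]. To see it, pair the group's degrees from the outside in. A pair $a\ge b$ costs at least $a-b$ under any common value. The middle degree attains this bound for every pair, and it equals the unpaired degree if there is one.

Problem 1 therefore amounts to choosing a partition into intervals and a pivot $m$ in each, with the interval receiving the value $\mathbf d(m)$. Once the pivot is fixed, the two ends of the interval are constrained separately. They are also charged separately. Let
$$c(y,m):=P(m)-P(y)+(y-m)\,\mathbf d(m).$$
For $s<m\le u$ we have
$$c(s,m)=\sum_{j\in(s,m]}\bigl(\mathbf d(j)-\mathbf d(m)\bigr),\qquad c(u,m)=\sum_{j\in(m,u]}\bigl(\mathbf d(m)-\mathbf d(j)\bigr).$$
All the summands are nonnegative, so the interval $(s,u]$ with pivot $m$ costs $c(s,m)+c(u,m)$.

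Let $C(u)$ be the least cost of such a partition of $(0,u]$, with $C(0)=0$. We minimize first over the left end of the last interval, and then over its pivot. For $1\le m,u\le n$ this gives
$$H(m):=\min_{0\le s\le m-p}\{C(s)+c(s,m)\},\tag{1}$$
$$C(u)=\min_{1\le m\le u-q}\{H(m)+c(u,m)\}.\tag{2}$$
Both are minima of lines. Substituting the definition of $c$, we obtain
$$H(m)=P(m)-m\,\mathbf d(m)+\min_{0\le s\le m-p}g_s\bigl(n-\mathbf d(m)\bigr),\tag{3}$$
$$C(u)=-P(u)+\min_{1\le m\le u-q}h_m(u),\tag{4}$$
where
$$g_s(x):=C(s)-P(s)+s\,(n-x),\qquad h_m(x):=H(m)+P(m)+(x-m)\,\mathbf d(m).$$
Algorithm 1 evaluates these minima with one table each, skipping infinite terms.

**Algorithm 1** The `TwoTables` algorithm.

```
   Input: A sorted degree sequence d and an integer k.
   Output: The values C(0), ..., C(n).
1: C(0) ← 0; create tables A and B
2: for i = 1, ..., n do
3:     if i ≥ p and C(i−p) < ∞ then A.Lower(g_{i−p})
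4:     H(i) ← P(i) − i·d(i) + A.Read(n − d(i))
5:     if i > q and H(i−q) < ∞ then B.Lower(h_{i−q})
6:     C(i) ← B.Read(i) − P(i)
```

Since $p\ge1$ and $q\ge0$, each line is known when it is inserted. At each `Read`, the table has received exactly the finite lines in the corresponding minimum of (3) or (4).

**Running time of the `TwoTables` algorithm.** Table $A$ receives the decreasing slopes $-s$ and is read at the nondecreasing cells $n-\mathbf d(i)$. Table $B$ receives the nonincreasing slopes $\mathbf d(m)$ and is read at $1,\dots,n$. By Lemma 2, the loop takes $O(n)$ time.

To recover the solution, record the index of the line identified by each `Read`. Starting from $u=n$, the record for $C(u)$ gives a pivot $m$, and the record for $H(m)$ gives a left end $s$. Assign $\mathbf d(m)$ to $(s,u]$ and repeat with $u=s$ until $u=0$. This also takes $O(n)$ time, which completes the proof of our first theorem.

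**Theorem 1** *Given the degree sequence of a simple graph on $n$ nodes and $1\le k\le n$, an optimal solution of Problem 1 can be found in $O(n)$ operations on $O(\log n)$-bit integers.*

### 6.1 Restriction to edge additions

Under the requirement $\widehat{\mathbf d}\ge\mathbf d$, one table suffices and no pivots are needed. The cost is now $\sum_i\widehat{\mathbf d}(i)-P(n)$, so we minimize the sum of the new degrees. The best value for a group $(t,i]$ is its largest degree, $\mathbf d(t+1)$.

Let $F(i)$ be the least sum of new degrees over partitions of $(0,i]$ into groups, with $F(0)=0$. Choosing the last group gives, for $i\ge1$,
$$F(i)=\min_{0\le t\le i-k}f_t(i),\qquad f_t(x):=F(t)+(x-t)\,\mathbf d(t+1).\tag{5}$$
For $i\ge k$, the number $F(i)-P(i)$ is the value that the dynamic program of [2] computes for the first $i$ degrees.

**Algorithm 2** The `OneTable` algorithm.

```
   Input: A sorted degree sequence d and an integer k.
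   Output: The values F(0), ..., F(n).
1: F(0) ← 0; create a table T
2: for i = 1, ..., n do
3:     if i ≥ k and F(i−k) < ∞ then T.Lower(f_{i−k})
4:     F(i) ← T.Read(i)
```

When cell $i$ is read, the table has received exactly the finite lines in (5), so the algorithm is correct.

**Running time of the `OneTable` algorithm.** The slopes $\mathbf d(t+1)$ are nonincreasing and the cells are read in increasing order. By Lemma 2, the loop takes $O(n)$ time. The line $f_t$ identified at cell $i$ gives an optimal last group $(t,i]$. Following these indices back from $n$ produces $\widehat{\mathbf d}$ in $O(n)$ time. Together with Section 3.1, this establishes the main result of [2].

**Theorem 2** *Given the degree sequence of a simple graph on $n$ nodes and $1\le k\le n$, suppose that degrees may only increase, or may only decrease. Then an optimal solution of Problem 1 under that restriction can be found in $O(n)$ operations on $O(\log n)$-bit integers.*

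## 7 Conclusions

Linear-time anonymization of a degree sequence follows from one fact: a line whose slope is no larger than any earlier slope improves a suffix of the table. When degrees move in one direction, this known fact replaces the window and the scheduled deletions of [2]. When they move in both directions, dividing the size requirement between the two sides of a pivot lets the same fact replace the matrix searching of [10]. Constructing a graph with the resulting degrees is a separate problem, which we have not addressed.

## References

[1] Aggarwal, A., Klawe, M. M., Moran, S., Shor, P., and Wilber, R. Geometric applications of a matrix-searching algorithm. *Algorithmica 2* (1987), 195–208.

[2] Clarkson, K. L., Liu, K., and Terzi, E. Towards identity anonymization in social networks. In *Link Mining: Models, Algorithms, and Applications*. Springer, 2010.

[3] Galil, Z., and Giancarlo, R. Speeding up dynamic programming with applications to molecular biology. *Theoretical Computer Science 64* (1989), 107–118.

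[4] Galil, Z., and Park, K. A linear-time algorithm for concave one-dimensional dynamic programming. *Information Processing Letters 33* (1990), 309–311.

[5] Hirschberg, D. S., and Larmore, L. L. The least weight subsequence problem. *SIAM Journal on Computing 16* (1987), 628–638.

[6] Lee, Y.-S. Graphical demonstration of an optimality property of the median. *The American Statistician 49*, 4 (1995), 369–372.

[7] *K-Anonymous Sequence*. Problem 3709, Peking University Online Judge. Cited from memory.

[8] Liu, K., and Terzi, E. Towards identity anonymization on graphs. In *SIGMOD Conference* (2008), pp. 93–106.

[9] Rutschmann, D. DP optimization. Swiss Olympiad in Informatics, `https://soi.ch/wiki/dp-optimization/`.

[10] Stamm, F. I., and Schaub, M. T. Faster optimal univariate microaggregation. arXiv:2401.02381, 2024.

[11] USACO Guide. Solution to CSES problem 2087, *Houses and Schools*. `https://usaco.guide/problems/cses-2087-houses-and-schools/solution`.

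[12] Wilber, R. The concave least-weight subsequence problem revisited. *Journal of Algorithms 9* (1988), 418–425.
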